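# Demixing Shifted Signals via Kotlarski's Lemma for Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotlarski's lemma recovers a signal from the second moment of its randomly shifted copies, and a latent law from two noisy replicates. This paper asks whether it survives when the sample is an unlabeled mixture of $K$ classes, each with its own signal and shift law. We consider unit-mass signals with tails thinner than every Gaussian, and assume that the true signals have Fourier transforms linearly independent over the exponential polynomials, which is a generic condition. For every $K$ and every dimension, the second moment then identifies the mixture, among those with at most $K$ classes, if and only if the centered shift laws are pairwise distinct. Under analogous assumptions, two replicates identify a mixture of measurement error models. Theta functions show that both results fail for Gaussian tails. For compactly supported signals and shifts, we obtain the parametric rate on every bounded frequency band. If the signals are ordinary smooth and the shift laws also satisfy the independence condition, we obtain a supremum-norm rate whose exponent does not depend on $K$.

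## 1. Introduction

### 1.1. Aim

Al-Ghattas, Little, Sanz-Alonso, and Sweeney [3] connected functional multi-reference alignment (MRA) to deconvolution. They observed that the second moment of a randomly translated function factors like the characteristic function of two replicated measurements, so that Kotlarski's formula [15] recovers the function.

The samples that motivate MRA are seldom homogeneous. A cryo-EM data set may contain several molecules, and the errors made in centering them need not have the same law. If class $k$ has weight $w_k$, signal $f_k$, and shift law $p_k$, the second moment in the Fourier domain is

$$
\Psi(x,y)=\sum_{k=1}^K w_k\,f_k^{\rm ft}(x)\,f_k^{\rm ft}(y)\,p_k^{\rm ft}(x+y),\qquad x,y\in\mathbb R^d. \tag{1.1}
$$

Kotlarski's formula starts from a logarithmic derivative, which separates a product but not a sum. *Does (1.1) still determine its terms?* Under an explicit generic condition on the signals, we show that it does exactly when the centered shift laws differ. The unknown shifts thus serve as class labels.

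### 1.2. Mixtures in MRA and in deconvolution

**1.2.1. Heterogeneous MRA.** Second-moment recovery is known for a single signal under aperiodic cyclic shifts [1], translations [3], and nonuniform rotations [8]. For mixtures, the results known to us concern finite-dimensional signals and use higher moments: fifth moments in [20], and third moments in [5, 9]. For signals of length $J$, a parameter count limits the bispectrum to about $J/6$ classes [9]. Functional bispectrum inversion has been developed for one signal [18]. Our results allow any number of non-bandlimited signals, and their hypotheses can be checked on a given mixture.

**1.2.2. Replicated measurements.** Extensions of Kotlarski's lemma treat vanishing characteristic functions [11], several dimensions [3], and order statistics [19], all for one class. Nonparametric mixtures of product laws generally require three measurements [4, 13], so that Kruskal's theorem on three-way tensors [16] applies. In our setting the shared latent variable replaces the third measurement. The difficulty is that (1.1) reveals the tensor $\sum_k w_kf_k^{\rm ft}(x)f_k^{\rm ft}(y)p_k^{\rm ft}(z)$ only on the subspace $z=x+y$.

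**1.2.3. Functional equations.** Equations of the form $\sum_k a_k(x)b_k(y)c_k(x+y)=0$ were studied by Buchstaber and Krichever [10], who constructed solutions from theta functions. They descend from Weierstrass's theory of addition theorems; see [2]. We borrow from that theory the principle that such identities come from abelian functions and their degenerations. Our tail condition leaves only the degenerations. The resulting distinctness criterion resembles the distinct-spectra condition in second-order source separation [7].

### 1.3. Outline and main contributions

- Section 2 proves Kotlarski's lemma for sums (Theorem 2.5). For thin-tailed signals that are *free* in the sense of Definition 2.1, it describes the ambiguity of the second moment (Theorem 2.6). It also yields identification from two replicates and from the bispectrum (Corollaries 2.7 and 2.8).
- Section 3 treats free signals with compact supports. It gives error bounds in the Fourier and spatial domains (Theorems 3.3 and 3.6). For Sobolev signals in sufficiently rough noise of level $\sigma$, the sample complexity is $\sigma^4$ if the shift laws are distinct and $\sigma^6$ otherwise (Theorem 3.8).
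- Section 4 shows that freeness cannot be weakened to linear independence, and that Gaussian tails cannot be allowed (Theorem 4.2).

## 2. Heterogeneous MRA: functional setting and identification

### 2.1. Problem setting

Write $\mu^{\rm ft}(x)=\int e^{-ix\cdot t}\mu(dt)$. A function or measure $\mu$ is *thin-tailed* if $\int e^{A|t|^2}|\mu|(dt)<\infty$ for every $A$. A *mixture* $\theta=(w_k,f_k,p_k)_{k\le K}$ consists of positive weights summing to one, real thin-tailed signals with $\int f_k=1$, and probability laws $p_k$ with mean zero. These are the normalizations of [3], applied to each class.

For statistical statements, the signals are square integrable, and the signals and shifts are supported on $D_0=[-\frac12,\frac12]^d$. We observe $N$ independent copies of

$$
Y(t)=f_\kappa(t-\zeta)+\sigma\eta(t),\qquad t\in D=[-1,1]^d.
$$

Here $\mathbb P(\kappa=k)=w_k$, and $\zeta$ has law $p_k$ given $\kappa=k$. The noise $\eta$ is an independent centered Gaussian element of $L^2(D)$. Its covariance $k_\eta$ and the level $\sigma\ge1$ are known.

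Set $m_j(\theta)=\mathbb E[f_\kappa(\cdot-\zeta)^{\otimes j}]$. The Fourier transform of $m_2(\theta)$ is (1.1). Relative to [3], we have reversed the sign of the second argument.

### 2.2. Free families

For an entire function $u$ on $\mathbb C^d$, let $|u|_R=\sup_{|x|\le R}|u(x)|$. We use two rings:

- $\mathcal E$ consists of the entire functions with $\log^+|u|_R=o(R^2)$. It contains the Fourier transform of every thin-tailed measure.
- $\mathcal P\subset\mathcal E$ consists of the exponential polynomials, that is, finite sums of polynomials times $e^{\lambda\cdot x}$ with $\lambda\in\mathbb C^d$.

Their fraction fields are $\mathcal M$ and $\mathcal F$, respectively. We identify $\mathcal E\otimes\mathcal E$ and $\mathcal M\otimes\mathcal M$, taken over $\mathbb C$, with rings of finite sums $\sum_iu_i(x)v_i(y)$.

**Definition 2.1.** Entire functions $u_1,\dots,u_K$ are *free* if $\sum_k\gamma_ku_k=0$ with $\gamma_k\in\mathcal P$ forces every $\gamma_k=0$. Signals or laws are free if their Fourier transforms are.

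A free family in $\mathcal E$ is linearly independent over $\mathcal F$. It therefore has *dual functionals*: $\mathcal F$-linear maps $S_j:\mathcal M\to\mathcal F$ with $S_ju_k=\delta_{jk}$. Translating the signals individually preserves freeness.

**Proposition 2.2** (Examples and genericity).

(a) Compactly supported $f_1,\dots,f_K$ are free if and only if no nontrivial finite linear combination of the distributions $\partial^\nu f_k(\cdot-\tau)$ vanishes.

(b) Isotropic Gaussian densities with distinct variances, truncated to cubes, are free.

(c) If $u\in\mathcal E^K$ is free and $v\in\mathcal E^K$ is arbitrary, then $su+tv$ is free except for at most $K$ ratios $[s:t]$.

The proof is in Appendix A. Freeness has no counterpart for signals on a finite grid, since their Fourier transforms are themselves exponential polynomials.

### 2.3. Identifiability from the second moment

The following lemma, also proved in Appendix A, is where the growth condition enters.

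**Lemma 2.3** (Relations). Let $M_1,\dots,M_n\in\mathcal E\otimes\mathcal E$, and set

$$
V(z)=\Big\{c\in\mathbb C^n:\ \sum_kc_kM_k(x,z-x)=0\text{ for all }x\Big\}.
$$

There are $\gamma^1,\dots,\gamma^m\in\mathcal P^n$, with $m\ge0$, and an entire $H\not\equiv0$ such that $\gamma^1(z),\dots,\gamma^m(z)$ is a basis of $V(z)$ whenever $H(z)\ne0$.

By continuity, $\gamma^i(z)\in V(z)$ for every $z$. We draw three consequences.

**Lemma 2.4** (Transfer). Let $a_k,b_k\in\mathcal E$ and $M_k\in\mathcal E\otimes\mathcal E$ for $k\le n$.

(a) Suppose $\sum_ka_k(x)b_k(y)c_k(x+y)=0$ on $\mathbb R^d\times\mathbb R^d$, with $c_k$ continuous. For any $\mathcal F$-linear maps $S,T:\mathcal M\to\mathcal M$,

$$
\sum_k(Sa_k)(x)\,(Tb_k)(y)\,c_k(x+y)=0
$$

at all real $(x,y)$ where the functions $Sa_k$ and $Tb_k$ are holomorphic.

(b) If the $a_k$ are free and no $b_k$ is zero, then for some $z$ the functions $x\mapsto a_k(x)b_k(z-x)$ are linearly independent.

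(c) If $c_1,\dots,c_n\in\mathcal E$ are free and $\sum_kM_k(x,y)c_k(x+y)=0$, then every $M_k=0$.

*Proof.* (a) Apply Lemma 2.3 to $a_k\otimes b_k$, and first take $c=\gamma^i$. For fixed $y$, the identity is a linear relation among the $a_k$ with coefficients in $\mathcal P$, so we may apply $S$. We may then fix $x$ and apply $T$.

For general $c$ and real $z$, analytic continuation in $x$ gives $c(z)\in V(z)$. If $H(z)\ne0$, then $c(z)$ is a combination of the $\gamma^i(z)$, and the claim holds when $x+y=z$. Such $z$ are dense, and continuity finishes the proof.

(b) Otherwise $m\ge1$, and $\sum_ka_k(x)b_k(y)\gamma^1_k(x+y)=0$. Fixing $y$ with every $b_k(y)\ne0$ contradicts freeness.

(c) If $m<n$, some nonzero $\gamma\in\mathcal P^n$ satisfies $\gamma\cdot\gamma^i=0$ for all $i$. Then $\gamma\cdot c=0$, contradicting freeness. Hence $V(z)=\mathbb C^n$ for a dense set of $z$. ∎

**Theorem 2.5** (Kotlarski's lemma for sums). Suppose that, on $\mathbb R^d\times\mathbb R^d$,

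$$
\sum_{k=1}^Ka_k(x)b_k(y)c_k(x+y)=\sum_{l=1}^{\tilde K}\tilde a_l(x)\tilde b_l(y)\tilde c_l(x+y).
$$

Assume that $a_k,b_k,\tilde a_l,\tilde b_l\in\mathcal E$, and that $c_k,\tilde c_l$ are continuous and equal to $1+o(|z|)$ near the origin. If both $(a_k)$ and $(b_k)$ are free, then $\tilde K\ge K$. If also $\tilde K=K$, there is a constant invertible matrix $U$ with

$$
\tilde a=U^\top a,\qquad \tilde b=U^{-1}b,\qquad U_{kl}=0\ \text{ unless }\ c_k=\tilde c_l. \tag{2.1}
$$

In particular, when the $c_k$ are distinct, $U$ has exactly one nonzero entry in each row and column.

*Proof.* Let $S_j$ and $T_j$ be dual functionals for $(a_k)$ and $(b_k)$. Define $K\times\tilde K$ matrices over $\mathcal F$ by $U_{jl}=S_j\tilde a_l$ and $W_{jl}=T_j\tilde b_l$. Lemma 2.4(a), applied to every pair $(S_i,T_j)$, gives

$$
\operatorname{diag}c(x+y)=U(x)\,\operatorname{diag}\tilde c(x+y)\,W(y)^\top. \tag{2.2}
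$$

Thus $I=U(x)W(-x)^\top$ on a dense open set of real $x$, and $\tilde K\ge K$.

Let $\tilde K=K$. As in Kotlarski's formula, we differentiate in $y$ at $y=-x$, where the gradients of $c$ and $\tilde c$ vanish. This yields $U(x)\,\partial_iW(-x)^\top=0$ for every $i$. Hence $W$ is constant, and so is $U=W^{-\top}$. Now (2.2) reads $c_kU_{kl}=U_{kl}\tilde c_l$.

Finally, apply Lemma 2.4(a) to $(\mathrm{id},T_j)$ and to $(S_j,\mathrm{id})$, with $y=-x$. We obtain $a=W\tilde a$ and $b=U\tilde b$. ∎

**Theorem 2.6** (Identification). Let $\theta$ be a mixture of $K$ free signals. Any mixture $\tilde\theta$ with at most $K$ classes and the same second moment has exactly $K$ classes, and

$$
\sqrt{\tilde w_l}\,\tilde f_l=\sum_kU_{kl}\sqrt{w_k}\,f_k \tag{2.3}
$$

for a real orthogonal $U$ with $U_{kl}=0$ unless $p_k=\tilde p_l$. Consequently:

(a) If the $p_k$ are pairwise distinct, then $\tilde\theta$ is a relabeling of $\theta$.

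(b) If two of them coincide, a continuum of different mixtures of $K$ free signals shares both $m_1(\theta)$ and $m_2(\theta)$.

*Proof.* Apply Theorem 2.5 with $a_k=b_k=\sqrt{w_k}f_k^{\rm ft}$ and $c_k=p_k^{\rm ft}$. The signals are real and linearly independent, so $U$ is real and $U^\top=U^{-1}$. In case (a), $U$ is a signed permutation. Integrating (2.3) shows that the signs are positive and the weights agree.

For (b), suppose $p_1=p_2$, and let $U$ be a small rotation of the first two coordinates. Set $\tilde p_l=p_l$ and $\sqrt{\tilde w_l}=\sum_kU_{kl}\sqrt{w_k}$, and define $\tilde f_l$ by (2.3). This is a mixture of free signals. Orthogonality preserves both $\sum_{k\le2}w_kf_k$ and $\sum_{k\le2}w_kf_k\otimes f_k$, and hence both moments. It is not a relabeling, since $\tilde f_1$ involves both $f_1$ and $f_2$. ∎

The competing mixture need not be free, and no condition is placed on Fourier zeros. The bound on its number of classes is unavoidable, since a class can be split in two.

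### 2.4. Main algorithm

Fix a compact set $\mathcal S\subset L^2(D_0)$ of real unit-mass signals. Let $\Theta$ consist of all $(w_k,f_k,p_k)_{k\le K}$ with $w$ in the closed simplex, $f_k\in\mathcal S$, and $p_k$ a centered law on $D_0$. With the weak topology on laws, $\Theta$ is compact and each $m_j:\Theta\to L^2(D^j)$ is continuous.

> **Algorithm 2.1** (Demixing by second moments).
> 1. **Input:** data $Y_1,\dots,Y_N$; covariance $\sigma^2k_\eta$; number of classes $K$; signal class $\mathcal S$.
> 2. **Estimate the moment:** $\hat m_2=N^{-1}\sum_nY_n\otimes Y_n-\sigma^2k_\eta$.
> 3. **Output:** a measurable minimizer $\hat\theta$ of $\|m_2(\cdot)-\hat m_2\|_{L^2}$ over $\Theta$.

### 2.5. Deconvolution perspective

Consider replicated measurements

$$
Z_1=X_0+X_1,\qquad Z_2=X_0+X_2
$$

from a population with $K$ hidden types of positive probabilities $w_k$. Given type $k$, let $X_0,X_1,X_2$ be independent with laws $p_k,\mu_k,\nu_k$. Assume that $\mu_k,\nu_k$ are thin-tailed and that $p_k$ is integrable. Fix the location ambiguity by centering each $p_k$. Unconditionally, the errors may now depend on each other and on $X_0$.

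**Corollary 2.7** (Two replicates identify a mixture). Suppose that both $(\mu_k)$ and $(\nu_k)$ are free and the $p_k$ are distinct. Among models of this form with at most $K$ types, the law of $(Z_1,Z_2)$ determines $(w_k,p_k,\mu_k,\nu_k)_{k\le K}$ up to relabeling.

*Proof.* Apply Theorem 2.5 with $a_k=w_k\mu_k^{\rm ft}$, $b_k=\nu_k^{\rm ft}$, and $c_k=p_k^{\rm ft}$. Evaluating $b=U\tilde b$ at zero shows that $U$ is a permutation matrix. ∎

When $X_0=0$, all the $p_k$ coincide, and (2.1) reduces to the familiar ambiguity of bivariate product mixtures [13].

**Corollary 2.8** (Bispectrum). For a mixture of $K$ free signals, the function

$$
\sum_kw_kf_k^{\rm ft}(x)f_k^{\rm ft}(y)f_k^{\rm ft}(-x-y)
$$

determines the weights and signals, up to relabeling and individual translations, among mixtures with at most $K$ classes.

*Proof.* Translate all signals so that $\int tf_k(t)\,dt=0$, and do the same for the competing mixture. Following the single-signal argument in [18], take $c_k(z)=f_k^{\rm ft}(-z)$. These functions are free, hence distinct. Conclude as in Corollary 2.7. ∎

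## 3. Theoretical guarantees

### 3.1. Error bounds for Algorithm 2.1

**Assumption 3.1** (Standing assumption). The true parameter $\theta\in\Theta$ has positive weights and free signals.

Constants $C$, and those implicit in $\lesssim$, may depend on $\theta$, $\mathcal S$, and $k_\eta$. They do not depend on $N$, $\sigma$, $R$, or a competing parameter $\tilde\theta$. Set

$$
\varepsilon(\tilde\theta)=\|m_2(\tilde\theta)-m_2(\theta)\|_{L^2},\qquad \rho_N=\frac{\sigma^2}{\sqrt N},\qquad\langle x\rangle=1+|x|.
$$

Since $\hat m_2$ is unbiased and $\varepsilon(\hat\theta)\le2\|\hat m_2-m_2(\theta)\|_{L^2}$,

$$
\mathbb E\,\varepsilon(\hat\theta)^2\le4N^{-1}\,\mathbb E\|Y\|_{L^2}^4\lesssim\rho_N^2. \tag{3.1}
$$

The two stability lemmas below are proved in Appendix B.

**Lemma 3.2** (Lipschitz stability). Suppose the $p_k$ are distinct. Every $\tilde\theta\in\Theta$ can be relabeled so that, for all $k$ and $R\ge1$,

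$$
|\tilde w_k-w_k|+|\tilde f_k^{\rm ft}-f_k^{\rm ft}|_R+|\tilde p_k^{\rm ft}-p_k^{\rm ft}|_R\le e^{CR}\varepsilon(\tilde\theta).
$$

We use this labeling from now on. Together with (3.1), the lemma gives our first bound.

**Theorem 3.3** (Recovery in the Fourier domain). Under Assumption 3.1, if the $p_k$ are distinct, then for all $k$ and $R\ge1$,

$$
\mathbb E\Big[|\hat w_k-w_k|+|\hat f_k^{\rm ft}-f_k^{\rm ft}|_R+|\hat p_k^{\rm ft}-p_k^{\rm ft}|_R\Big]\le e^{CR}\rho_N.
$$

To pass to the spatial domain, we adopt the ordinary smoothness condition of [3].

**Assumption 3.4** (Smoothness and free shifts). For some $\beta>d$ and $B\ge1$, every $f\in\mathcal S$ satisfies $B^{-1}\langle x\rangle^{-\beta}\le|f^{\rm ft}(x)|\le B\langle x\rangle^{-\beta}$ on $\mathbb R^d$. The true shift laws are free.

For example, the shift laws may be truncated Gaussians with distinct variances.

**Lemma 3.5** (Demixing at all frequencies). Under Assumptions 3.1 and 3.4, every $\tilde\theta\in\Theta$ satisfies

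$$
\big|\nabla\big(\tilde f_k^{\rm ft}/f_k^{\rm ft}\big)(x)\big|\lesssim\varepsilon(\tilde\theta)\langle x\rangle^{2\beta},\qquad x\in\mathbb R^d,\quad k\le K.
$$

**Theorem 3.6** (Recovery in the spatial domain). Under Assumptions 3.1 and 3.4,

$$
\mathbb E\max_k\|\hat f_k-f_k\|_\infty\lesssim\rho_N^{\frac{\beta-d}{2\beta+1}}.
$$

*Proof.* Write $\varepsilon=\varepsilon(\hat\theta)$. The ratio $\hat f_k^{\rm ft}/f_k^{\rm ft}$ is bounded and equals one at the origin. Integrating Lemma 3.5 along rays gives

$$
|\hat f_k^{\rm ft}(x)-f_k^{\rm ft}(x)|\lesssim\langle x\rangle^{-\beta}\min\{1,\varepsilon\langle x\rangle^{2\beta+1}\}.
$$

Integrate over $x$, splitting at $\langle x\rangle=\varepsilon^{-1/(2\beta+1)}$. Fourier inversion gives $\|\hat f_k-f_k\|_\infty\lesssim\varepsilon^{(\beta-d)/(2\beta+1)}$. Now use (3.1) and Jensen's inequality. ∎

**Remark 3.7.** For one signal, [3, Theorem 3.6] gives the exponent $(\beta-d)/(3\beta+1)$. The denominator improves to $2\beta+1$ when $\nabla f^{\rm ft}/f^{\rm ft}$ is bounded; see [3, Theorem 3.4] and [18]. Appendix B shows that this bound is automatic. Thus any fixed number of classes can be recovered with the improved single-signal exponent. We do not claim that this exponent is minimax.

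### 3.2. Sample complexity in high noise

Let $\mathcal S$ now be the set of real unit-mass functions supported on $D_0$ with $\|f\|_{H^s}\le B$, where $s>0$. Let $\mathcal H$ be the Cameron–Martin space of $\eta$, and assume that

$$
\|g\|_{\mathcal H}\lesssim\|g\|_{H^s}\qquad\text{for all }g\in H^s(\mathbb R^d)\text{ supported on }D. \tag{3.2}
$$

This holds for Matérn noise with $\mathcal H=H^s(D)$, $s>d/2$.

**Theorem 3.8** (Dichotomy). Let $K\ge2$ and assume (3.2) and Assumption 3.1. Suppose that $\|f_k\|_{H^s}<B$ and that $p_k$ is supported in the interior of $D_0$, for every $k$. Put $j=2$ if the $p_k$ are distinct, and $j=3$ otherwise.

(a) There is an estimator, depending only on $j$, $\Theta$, and the noise covariance, that converges in probability to $\theta$ up to relabeling whenever $N/\sigma^{2j}\to\infty$.

(b) There is a mixture $\tilde\theta$ satisfying the same assumptions, with the same shift laws, such that no estimator of the signals is consistent at both $\theta$ and $\tilde\theta$ while $N/\sigma^{2j}$ stays bounded.

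*Proof.* (a) For $j=2$, combine (3.1), Theorem 2.6(a), and compactness of $\Theta$.

For $j=3$, add $\|m_3(\cdot)-\hat m_3\|_{L^2}$ to the objective, where $\hat m_3$ averages $Y_n^{\otimes3}-3\sigma^2\operatorname{Sym}(Y_n\otimes k_\eta)$. This estimate is unbiased, with mean squared error $O(\sigma^6/N)$. By compactness, it suffices to show that $(m_2,m_3)$ identifies $\theta$.

The moment $m_3$ determines the bispectrum. By Corollary 2.8, after relabeling, $\tilde w_k=w_k$ and $\tilde f_k$ is a translate of $f_k$. By (2.3) and freeness, these translations are trivial and $U=I$. Hence also $\tilde p_k=p_k$.

(b) We first find $\tilde\theta$ with different signals and the same moments below order $j$. For $j=3$, use Theorem 2.6(b). For $j=2$, take a smooth $h\ne0$ with zero integral and small support, and set

$$
\tilde f_1=f_1+t\,h*p_2/w_1,\qquad\tilde f_2=f_2-t\,h*p_1/w_2.
$$

This preserves $m_1=\sum_kw_kf_k*p_k$. For small $t>0$ the new signals lie in $\mathcal S$, are not a relabeling of the old ones, and are free by Proposition 2.2(c).

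We conclude with the moment-matching argument of [1, 6]. Subtract the common mean from the data, and let $G,\tilde G$ be the resulting centered noiseless observations. By (3.2), their $\mathcal H$-norms are at most some $b$. The density of $G/\sigma+\eta$ with respect to the law of $\eta$ is

$$
\Lambda=\mathbb E_G\exp\Big(\frac{\langle G,\cdot\rangle_{\mathcal H}}{\sigma}-\frac{\|G\|_{\mathcal H}^2}{2\sigma^2}\Big)\ge e^{-b^2/2},
$$

where the pairing is the Paley–Wiener integral and the bound is Jensen's inequality. Gaussian integration gives

$$
\mathbb E_\eta(\Lambda-\tilde\Lambda)^2=\sum_{i\ge j}\frac{\|\mathbb EG^{\otimes i}-\mathbb E\tilde G^{\otimes i}\|^2_{\mathcal H^{\otimes i}}}{i!\,\sigma^{2i}}\le4e^{b^2}\sigma^{-2j}.
$$

The $\chi^2$-divergence between the laws of the two samples is therefore at most $\exp(CN\sigma^{-2j})-1$. While this is bounded, no test has both error probabilities tending to zero. ∎

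## 4. Sharpness of the assumptions

**Example 4.1** (Linear independence is not enough). Let $\phi$ be a unit-mass bump and $\psi$ a different translate of it. Then

$$
3\phi^{\otimes2}+\psi^{\otimes2}+8\Big(\frac{\phi+\psi}2\Big)^{\otimes2}=\phi^{\otimes2}+2\psi^{\otimes2}+9\Big(\frac{2\phi+\psi}3\Big)^{\otimes2}.
$$

After division by $12$, each side is the second moment of a two-class mixture. The first class is a translate of $\phi$ with a centered two-point shift law, and the second class is not shifted. Each mixture has linearly independent signals and distinct shift laws, yet the two are different.

The tail condition is also sharp.

**Theorem 4.2** (Failure at Gaussian tails). Let $d=1$ and $A>0$. Allow as signals smooth probability densities that are $O(e^{-At^2})$. There are two mixtures of two classes, each with free signals and distinct centered shift laws, that have the same second moment and are not relabelings of one another. The shift laws have exponential tails.

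Since the signals are densities, they may also serve as error laws in Corollary 2.7.

*Proof.* Fix a smooth probability density $\phi$ on $[-\frac14,\frac14]$ and a small $q>0$. For $b\in[0,1]$ and $\mu\in\ell^1(\mathbb Z)$, define

$$
F_b=\sum_{n\in\mathbb Z}q^{n^2+bn}\phi(\cdot-n),\qquad
\Sigma(b,\mu)=\sum_{u\in\mathbb Z}\mu(u)F_b(\cdot-u)^{\otimes2}.
$$

Then $F_b(t)=O(q^{t^2/2})$, which is $O(e^{-At^2})$ for small $q$.

*A linear identity.* Put $G_b(n)=q^{n^2/2+bn}$. The coefficient of $\phi(\cdot-n)\otimes\phi(\cdot-n')$ in $\Sigma(b,\mu)$ is

$$
q^{(n-n')^2/2}\sum_u\mu(u)\,G_b(n+n'-2u).
$$

Let $e_b(u)=G_b(2u)$ and $o_b(u)=G_b(2u+1)$. Then $\Sigma(b,\mu)$ is a linear function of $(\mu*e_b,\mu*o_b)$, and this function does not depend on $b$. With $\Delta_{bb'}=e_b*o_{b'}-e_{b'}*o_b$, Cramer's identity for three vectors with two entries gives, for every $r\in\ell^1(\mathbb Z)$,

$$
\Sigma(1,r*\Delta_{0b})=\Sigma(0,r*\Delta_{1b})+\Sigma(b,r*\Delta_{01}).
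$$

*Positivity.* Since $G_1(n)=q^{-1/2}G_0(n+1)$, the sum of $\Delta_{01}$ is $q^{-1/2}[(\sum e_0)^2-(\sum o_0)^2]$. This is positive for small $q$. By continuity, fix $b\in(0,1)$ for which $\Delta_{0b}$ also has positive sum.

Take $r(u)=e^{-\epsilon|u|}$. For either of these two sequences $\Delta$,

$$
\sup_u\Big|\frac{(r*\Delta)(u)}{r(u)}-\sum_n\Delta(n)\Big|\le\sum_n|\Delta(n)|(e^{\epsilon|n|}-1)\longrightarrow0\quad\text{as }\epsilon\to0.
$$

So $r*\Delta_{01}$ and $r*\Delta_{0b}$ are positive for small $\epsilon$. Split $r*\Delta_{1b}=\tilde\nu-\nu$ into positive and negative parts, and add $\delta_0+\delta_n$ to both. Then

$$
\Sigma(0,\nu)+\Sigma(1,r*\Delta_{0b})=\Sigma(0,\tilde\nu)+\Sigma(b,r*\Delta_{01}).
$$

Normalize the signals and laws, and center each law by translating its signal. Both sides have the same integral, so dividing by it produces two mixtures. For large $n$, the two shift laws within each mixture have different variances.

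*Freeness.* By Jacobi's triple product, $F_b^{\rm ft}/\phi^{\rm ft}$ vanishes exactly where $e^{-ix}\in-q^{2\mathbb Z+1-b}$. For the indices $0,b,1$, these zero sets are disjoint translates of a rank-two lattice. By Jensen's formula, no nonzero exponential polynomial vanishes on such a set. Hence any two of $F_0,F_b,F_1$ are free. In particular, $F_b$ is not a multiple of a translate of $F_0$ or $F_1$. ∎

## 5. Conclusions

Kotlarski's lemma extends to finite mixtures of free, thin-tailed components. For such mixtures, any difference between the centered shift laws is enough to separate the classes from second moments, or from two replicates.

Two limitations remain. Algorithm 2.1 is a nonconvex minimization for which we give no efficient solver, and the stability constants come from compactness and are not explicit. It would also be useful to classify the identifiable mixtures whose signals are not free.

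## Appendix A. Supplementary materials for Section 2

### A.1. An addition theorem

The next lemma is a degenerate form of the Weierstrass principle recalled in Subsection 1.2.3, and we claim no novelty for it. We include a proof because [2] concerns fields whose transcendence degree equals the number of variables.

**Lemma A.1.** If $\rho$ is meromorphic on $\mathbb C^d$ and $\rho(x+y)=P(x,y)/Q(x,y)$ with $P,Q\in\mathcal M\otimes\mathcal M$ and $Q\ne0$, then $\rho\in\mathcal F$.

*Proof.* Let $L\subset\mathcal M$ be any finitely generated extension of $\mathbb C$. By resolution of singularities, $L$ is the function field of a smooth projective variety $X$.

*Step 1: $H^1(X,\mathcal O_X)=0$.* Otherwise, the Albanese map is a nonconstant morphism from $X$ to an abelian variety $\mathcal A\subset\mathbb P^n$ [12, Chapter 2]. Write it as $[h_0:\dots:h_n]$ with $h_i\in L$, and clear denominators so that $h_i\in\mathcal E$.

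Restrict $h$ to a complex line, parametrized by $t$, on which $h(0)\neq0$ and $[h]$ has nonzero derivative at $0$. Removing common zeros gives a holomorphic map $\varphi:\mathbb C\to\mathcal A$. It lifts to an entire map $\tilde\varphi$ into the universal cover, with $\tilde\varphi'(0)\ne0$.

The Fubini–Study and flat metrics on $\mathcal A$ are comparable. Jensen's formula and subharmonicity of $|\tilde\varphi'|^2$ therefore give, for some $c>0$,

$$
\log\frac{\max_{|t|=R}\|h(t)\|}{\|h(0)\|}\ge c\int_0^R\frac{dr}r\int_{|t|<r}|\tilde\varphi'|^2\ge\frac{c\pi}2|\tilde\varphi'(0)|^2R^2.
$$

This contradicts $h_i\in\mathcal E$.

*Step 2: $L\otimes L$ is a unique factorization domain, and its units have the form $u\otimes v$.* For a nonempty affine open $O\subset X$, the ring $L\otimes L$ is obtained from the coordinate ring of $O\times O$ by inverting all nonzero $u\otimes v$. It is thus Noetherian and normal. Its height-one primes are the prime divisors of $X\times X$ that are not pulled back from a factor.

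Since $H^1(X,\mathcal O_X)=0$, we have $\operatorname{Pic}(X\times X)=\operatorname{Pic}X\times\operatorname{Pic}X$ [14, Exercise III.12.6]. Every divisor is therefore linearly equivalent to a sum of pullbacks. So every height-one prime of $L\otimes L$ is principal, which proves unique factorization.

A unit $E$ has divisor $D_1\times X+X\times D_2$. For general $y$, the functions $E(\cdot,y)$ all have divisor $D_1$, so they are proportional. Thus $E=u\otimes v$; compare [21]. The same holds for units of $\mathcal M\otimes\mathcal M$, since each is a unit of some $L\otimes L$.

*Step 3: invariance of the denominator.* Assume $\rho\ne0$, and take $P,Q$ coprime in some $L\otimes L$. Multiplication by $P$ is injective modulo $Q$. This remains true in $\mathcal M\otimes\mathcal M$, which is a free module over $L\otimes L$.

The automorphisms $\tau_tQ(x,y)=Q(x+t,y-t)$ fix $P/Q$, so $P\,\tau_tQ=Q\,\tau_tP$. Hence $Q$ divides $\tau_tQ$. Applying $\tau_t$ to the same statement for $-t$ shows that $\tau_tQ$ divides $Q$. By Step 2,

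$$
\tau_tQ=u_t(x)v_t(y)\,Q.
$$

Consequently, every $\partial_{x_i}\partial_{y_j}\log Q$ is invariant under $\tau_t$.

Work on a product of polydiscs where $Q\ne0$ and all the factors appearing in $P,Q$ are holomorphic. The mixed derivatives of $(\partial_{x_l}-\partial_{y_l})\log Q$ vanish, so this function equals $\lambda_l(x)+\mu_l(y)$. That is,

$$
(\partial_{x_l}-\lambda_l(x))\,Q=(\partial_{y_l}+\mu_l(y))\,Q. \tag{A.1}
$$

The same equation holds for $P=\rho(x+y)Q$.

*Step 4: conclusion.* Let $\mathcal V$ be the span of all slices $P(\cdot,y)$ and $Q(\cdot,y)$. It is finite-dimensional, so it contains their $y$-derivatives. By (A.1), it is invariant under each operator $\partial_l-\lambda_l$.

The commutator of two such operators is multiplication by $\partial_j\lambda_l-\partial_l\lambda_j$. It has an eigenvector in $\mathcal V$, so this function is constant. It has trace zero, so the constant is zero. Thus $\lambda=\nabla g$ for a holomorphic $g$.

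The finite-dimensional space $e^{-g}\mathcal V$ is invariant under all partial derivatives, and hence consists of exponential polynomials. For fixed $y$, the function $\rho(\cdot+y)=P(\cdot,y)/Q(\cdot,y)$ is a ratio of two of them. ∎

### A.2. Proof of Lemma 2.3

Let $r$ be the maximum, over $z$, of the dimension spanned by the functions $M_k(\cdot,z-\cdot)$. The case $r=0$ is trivial. Otherwise, after relabeling, there are points $x_1,\dots,x_r$ with

$$
H_0(z)=\det[M_k(x_i,z-x_i)]_{i,k\le r}\not\equiv0.
$$

Whenever $H_0(z)\ne0$, the first $r$ functions form a basis of the span. Hence, for $j>r$,

$$
M_j(x,z-x)=\sum_{k\le r}\rho_{jk}(z)M_k(x,z-x),
$$

and the $\rho_{jk}$ are meromorphic by Cramer's rule.

Now take $z=x+y$, evaluate at the $r$ points $(x+x_i,y-x_i)$, and use Cramer's rule again. This expresses $\rho_{jk}(x+y)$ as a ratio of determinants in $\mathcal E\otimes\mathcal E$. The denominator is not zero, since it equals $H_0(y)$ at $x=0$. Lemma A.1 gives $\rho_{jk}\in\mathcal F$.

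The vectors $e_j-\sum_{k\le r}\rho_{jk}(z)e_k$, $j>r$, form a basis of $V(z)$. Multiply them by a common denominator $\gamma_0\in\mathcal P$, and take $H=\gamma_0H_0$. ∎

### A.3. Proof of Proposition 2.2

(a) The stated combinations correspond to coefficients $\gamma_k$ with purely imaginary exponents. Given a general relation, group its terms by the real part of the exponent:

$$
\sum_\lambda e^{\lambda\cdot x}u_\lambda(x)=0,\qquad\lambda\in\mathbb R^d.
$$

Each $u_\lambda$ is the Fourier transform of a combination of the stated kind, so it suffices to show that all $u_\lambda$ vanish.

Otherwise, choose a real $v$ with the numbers $\lambda\cdot v$ distinct and with $u_\lambda(v)\ne0$ for each nonzero $u_\lambda$. Among these take the one with the largest $\lambda\cdot v$. Then $u(t)=u_\lambda(tv)$ decays exponentially as $t\to+\infty$. However, a nonzero entire function of exponential type with polynomial growth on $\mathbb R$ satisfies $\int|\log|u(t)||\,(1+t^2)^{-1}dt<\infty$ [17, Lectures 14–16]. This is a contradiction.

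(b) Suppose a combination as in (a) vanishes. Restrict it to a ball that lies inside one of the translated cubes and avoids all their boundaries. We obtain a vanishing nonempty sum of nonzero polynomials times distinct Gaussians. By analyticity it vanishes on $\mathbb R^d$. Along a generic ray one term dominates, a contradiction.

(c) Let $S_j$ be dual functionals for $u$. The family $su+tv$ is free whenever $\det(sI+t[S_jv_k])\ne0$ in $\mathcal F$. This determinant is a nonzero form of degree $K$ in $(s,t)$. ∎

## Appendix B. Supplementary materials for Section 3

Write $a_k=\sqrt{w_k}f_k^{\rm ft}$, $c_k=p_k^{\rm ft}$, $z=x+y$, and $\varepsilon=\varepsilon(\tilde\theta)$. Put $\Delta a=\tilde a-a$ and $\Delta c=\tilde c-c$. For vectors, $|\cdot|_R$ includes a maximum over $k$. Compact support gives $|\tilde a|_R+|\tilde c|_R\le e^{CR}$ for $R\ge1$, uniformly on $\Theta$, and

$$
|(\tilde\Psi-\Psi)(x,y)|\lesssim\varepsilon\,e^{C(|\operatorname{Im}x|+|\operatorname{Im}y|)}. \tag{B.1}
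$$

### B.1. Two standard estimates

*Division.* If $H\not\equiv0$ has exponential type, then for every entire $u$ and $R\ge1$,

$$
|u|_R\le e^{C_HR}\,|Hu|_{1.1R}. \tag{B.2}
$$

Indeed, apply the Poisson inequality to the subharmonic function $\log|u|$ on the ball of radius $1.1R$. It bounds $\log|u|_R$ by $\log|Hu|_{1.1R}$ plus a dimensional constant times the spherical mean of $\log^-|H|$. That mean is $O(R)$, because $\log^+|H|=O(R)$ and the spherical means of $\log|H|$ increase with the radius.

*Extension.* If $u$ is the Fourier transform of an integrable function supported on $[-1,1]^n$, then

$$
|u(\xi)|\le\langle\xi\rangle^m\text{ on }\mathbb R^n\quad\Longrightarrow\quad|u(\xi)|\le Ce^{C|\xi|}\text{ on }\mathbb C^n, \tag{B.3}
$$

with $C=C(m,n)$. To see this, write $u=(2\pi)^{-n}u*\chi^{\rm ft}$, where $\chi$ is a smooth cutoff equal to one on the cube. Then use $|\chi^{\rm ft}(\xi)|\le C\langle\xi\rangle^{-m-n-1}e^{C|\operatorname{Im}\xi|}$.

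### B.2. Proof of Lemma 3.2

*Step 1: reduction to a fixed ball.* Apply Lemma 2.4(b) with $b_k=a_k$, and then with $b_k=c_k(-\,\cdot)$. We obtain points $s_j,y_j$, $j\le K$, for which neither of

$$
H_1(z)=\det[a_k(z/2+s_j)a_k(z/2-s_j)]_{j,k},\qquad H_2(x)=\det[a_k(y_j)c_k(x+y_j)]_{j,k}
$$

vanishes identically. Fix $R_0\ge1$ with $|s_j|,|y_j|\le R_0/20$.

Omitting the index $k$, each summand of $\tilde\Psi-\Psi$ has the two expansions

$$
\begin{aligned}
&a(x)a(y)\Delta c(z)+[\Delta a(x)a(y)+\tilde a(x)\Delta a(y)]\,\tilde c(z),\\
&\Delta a(x)a(y)c(z)+\tilde a(x)\,[\Delta a(y)c(z)+\tilde a(y)\Delta c(z)].
\end{aligned}
$$

Evaluate the first at $(z/2+s_j,z/2-s_j)$ and solve for $\Delta c(z)$. Evaluate the second at $(x,y_j)$ and solve for $\Delta a(x)$. Cramer's rule, (B.1), and (B.2) give, for $R\ge R_0$,

$$
|\Delta c|_R\le e^{CR}\big(\varepsilon+|\Delta a|_{0.6R}\big),\qquad
|\Delta a|_R\le e^{CR}\big(\varepsilon+|\Delta a|_{0.05R}+|\Delta c|_{1.15R}\big).
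$$

Hence $\varepsilon+|\Delta a|_R\le e^{CR}(\varepsilon+|\Delta a|_{0.7R})$. On iteration the exponents form a geometric series, so

$$
|\Delta a|_R+|\Delta c|_R\le e^{CR}(\varepsilon+\alpha),\qquad\alpha:=|\Delta a|_{R_0},\quad R\ge1. \tag{B.4}
$$

*Step 2: linearization.* Label $\tilde\theta$ so as to minimize $\alpha$. We claim that $\alpha\lesssim\varepsilon$. If not, there is a sequence $\tilde\theta_n$ with $\varepsilon_n/\alpha_n\to0$.

Since $\alpha_n$ is bounded, $\varepsilon_n\to0$. By Theorem 2.6, applied after discarding classes of weight zero, every limit point of $\tilde\theta_n$ is a relabeling of $\theta$. Thus $\alpha_n\to0$.

By (B.4) and Montel's theorem, a subsequence of $(\Delta a,\Delta c)/\alpha_n$ converges locally uniformly to functions $(\dot a,\dot c)$ of exponential type. They satisfy $|\dot a|_{R_0}=1$, $\dot c(0)=0$, $\nabla\dot c(0)=0$, and

$$
\sum_k\Big\{[\dot a_k(x)a_k(y)+a_k(x)\dot a_k(y)]\,c_k(z)+a_k(x)a_k(y)\dot c_k(z)\Big\}=0.
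$$

*Step 3: the linearized equation has only the zero solution.* Let $S_i$ be dual functionals for $a$, and put $U_{ik}=S_i\dot a_k$. Lemma 2.4(a) gives

$$
U_{ij}(x)c_j(z)+U_{ji}(y)c_i(z)+\delta_{ij}\dot c_j(z)=0.
$$

Differentiating in $y$ at $y=-x$ shows that $U$ is constant. Setting $z=0$ shows that it is antisymmetric. For $i\ne j$ we then have $U_{ij}(c_j-c_i)=0$, so $U=0$.

Applying Lemma 2.4(a) to $(\mathrm{id},S_j)$ at $z=0$ now gives $\dot a_j=0$ for every $j$. This contradicts $|\dot a|_{R_0}=1$, and proves the claim.

The lemma follows from (B.4), the identity $w_k=a_k(0)^2$, and

$$
\tilde f_k^{\rm ft}-f_k^{\rm ft}=\frac{\Delta a_k-\Delta a_k(0)\tilde f_k^{\rm ft}}{a_k(0)}.\qquad∎
$$

### B.3. Proof of Lemma 3.5

Write $g_k=f_k^{\rm ft}$, and define

$$
M_k=\tilde g_k\otimes\tilde g_k-g_k\otimes g_k,\qquad
\delta=\max_k\sup_{x\in\mathbb R^d}\big(|M_k(x,-x)|+|\nabla_1M_k(x,-x)|\big)<\infty.
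$$

Thus $\delta$ measures, class by class, the error in the two quantities that enter Kotlarski's formula.

*Step 1: bounds in terms of $\delta$.* We omit $k$. For real $x$, apply (B.3) to $\langle x\rangle^\beta g(x+\cdot)$, which is at most $B\langle\cdot\rangle^\beta$ on $\mathbb R^d$. Cauchy's estimate gives $|\nabla g(x)|\lesssim\langle x\rangle^{-\beta}\lesssim|g(x)|$. Next,

$$
\nabla_x\frac{M(x,y)}{g(x)}=\tilde g(y)\,\nabla(\tilde g/g)(x). \tag{B.5}
$$

Evaluating at $y=-x$ yields

$$
|\nabla(\tilde g/g)(x)|\lesssim\delta\langle x\rangle^{2\beta}. \tag{B.6}
$$

It therefore suffices to prove $\delta\lesssim\varepsilon$.

Integrate (B.5) along the segment from $-y$ to $x$. Using (B.6) and $\langle u+v\rangle\le\langle u\rangle\langle v\rangle$, we find for real $x,y$ that

$$
|M(x,y)|\lesssim\delta\,\langle x\rangle^{-\beta}\langle y\rangle^\beta\langle z\rangle^{2\beta+1}\le\delta\,\langle z\rangle^{3\beta+1}. \tag{B.7}
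$$

*Step 2: a bound in terms of $\varepsilon$.* We have

$$
\sum_kw_kM_k(x,y)c_k(z)=(\tilde\Psi-\Psi)(x,y)-\sum_k\tilde g_k(x)\tilde g_k(y)\,(\tilde w_k\tilde c_k-w_kc_k)(z).
$$

Free shift laws are distinct, so Lemma 3.2 applies. Together with (B.1), it gives

$$
\Big|\sum_kw_kM_k(x,y)c_k(z)\Big|\lesssim\varepsilon\,e^{C|z|},\qquad x,y\in\mathbb R^d. \tag{B.8}
$$

*Step 3: compactness.* Suppose $\varepsilon_n/\delta_n\to0$ along a sequence in $\Theta$. Choose real points $\omega_n$ at which the expression defining $\delta_n$ is at least $\delta_n/2$ for some class. Consider the kernels

$$
\delta_n^{-1}M_{k,n}(\omega_n+x,\,-\omega_n+y).
$$

They are Fourier transforms of functions supported on $D_0\times D_0$, and the translation leaves $z$ unchanged. By (B.7), (B.3), and Montel's theorem, a subsequence converges locally uniformly to kernels $M_k^\infty$ of exponential type. By the choice of $\omega_n$, these are not all zero.

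All $3\times3$ minors $\det[M_k^\infty(x_i,y_j)]$ vanish, because they vanish before the limit. Each $M_k^\infty$ is therefore a finite combination of products of its own slices, and lies in $\mathcal E\otimes\mathcal E$. Finally, (B.8) gives

$$
\sum_kw_kM_k^\infty(x,y)\,c_k(x+y)=0.
$$

The $c_k$ are free, so Lemma 2.4(c) forces every $M_k^\infty=0$. This contradiction proves $\delta\lesssim\varepsilon$. ∎
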